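\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Qro}{{\sf Q}}

\begin{document}

\title{Quickest Change Detection with Controlled Sensing over Arbitrary
Action Spaces: The Second-Order Delay Is a Bandit Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quickest change detection when the observer chooses an action before
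each observation and the post-change parameter $\theta$ is unknown. For finitely
many actions and parameters, Veeravalli, Fellouris and Moustakides showed that
one procedure has Lorden delay $(1+o(1))\log\gamma/I^\theta$ for every $\theta$,
where $\gamma$ is the required mean time to false alarm and $I^\theta$ is the best
Kullback--Leibler divergence that an action can provide. We allow arbitrary action
and parameter spaces and identify the next term. Its minimax value is
asymptotically equal, constant included, to the minimax regret of an associated
bandit problem without a change-point, whenever that regret grows like a
fractional power of the horizon. It is attained by the Audited CuSum procedure,
which uses the bandit algorithm as a black box. For a Gaussian mean shift in
$\bR^d$ observed through one steerable projection, the locally minimax delay is
$(\log\gamma+(d-1+o(1))\sqrt{2\log\gamma})/I^\theta$. For a $\beta$-H\"older shift
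of a field on $[0,1]^d$, the minimax second-order term has exact order
$(\log\gamma)^{(d+\beta)/(d+2\beta)}$. We also give a necessary and sufficient
condition for first-order optimality at every $\theta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection (QCD), the distribution of a data stream changes at
an unknown time, and an alarm should follow as soon as a false alarm constraint
permits \cite{lorden,lai}. With controlled sensing, the observer also decides what
to measure, as in Chernoff's sequential design of experiments \cite{chernoff}.
The most informative measurement depends on the unknown nature of the change, so
it must be learned while the change is being detected.

Our starting point is the work of Veeravalli, Fellouris and Moustakides
\cite{vfm}, who studied the model of \cite{gopalan} under Lorden's criterion. Write
$b=\log\gamma$, where $\gamma$ is the required mean time to false alarm, and let
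$I^\theta$ be the largest Kullback--Leibler (KL) divergence available under the
post-change parameter $\theta$. For finite action and parameter sets, they proved
that their Windowed Chernoff-CuSum procedure has delay $(1+o(1))b/I^\theta$ for
every $\theta$, and that this is optimal to first order. They left open the case
of infinite action and parameter spaces, and asked for sharper delay bounds.

First-order optimality is also known in multichannel models
\cite{xumei,huang}, and for sparse shifts of Gaussian functional data
\cite{fast}. A bounded remainder is known in certain multichannel models
\cite{xmm,chaudhuri}. Without control, the delay has been bounded in terms of the
quality of a sequential estimator or predictor \cite{lordenpollak,cao,halme}. In
particular, \cite{halme} obtains remainders that are fractional powers of $b$. We
are not aware of an earlier determination of the second-order term, or of its
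order, for a continuum of actions.

We show that this term is governed by a bandit problem with no change-point and no
false alarms. An arm is an action together with a bet against the pre-change
distribution, and the reward is the logarithm of the payoff. Let $\cR(b)$ be the
minimax regret after $b/I^\theta$ steps, and let $\cE(b)$ be the minimax value of
$I^\theta\times\text{delay}-b$. Under the second-moment assumption of \cite{vfm},
with $I^\theta$ bounded away from zero, we prove that if either function is
$O(b^\alpha)$ for some $\alpha\in(0,1)$, then
\begin{equation}\label{eq:intro}
\cE(b)=\cR(b)+o(b^\alpha).
\end{equation}
No finiteness, compactness, smoothness or identifiability is assumed.

The obstacle to \eqref{eq:intro} is that Lorden's criterion conditions on the
worst pre-change data, which can leave a learning algorithm in an arbitrarily bad
state. Without control one can run a separate learner from every candidate
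change-point. With control, only one learner can choose the next action. The
remedy in \cite{vfm,huang,fast} is to forget the past after $w$ steps. If the
regret over $w$ steps is $w^\alpha$, periodic restarts give the bound
$w+bw^{\alpha-1}$, which is at best of order $b^{1/(2-\alpha)}\gg b^\alpha$.
We instead run one learner through almost the whole detection period. Short audits
by fresh learners estimate $I^\theta$, and the CuSum statistic must stay above a
floor that rises at the estimated rate. The long run starts only when the
statistic has reached $b/\log b$. If the change falls inside that run, this head
start pays for the time lost by the misled learner.

Several ingredients are borrowed. Pausing a learner to check it against fresh
copies of itself is used in nonstationary reinforcement learning by Wei and Luo
\cite{weiluo}, and log-likelihood ratios serve as bandit rewards in \cite{huang}.
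Our lower bound combines averaging over change-points \cite{moustakides}, the
martingale associated with a sequential test \cite{ramdas}, and Lai's change of
measure \cite{lai}. Our first-order condition is a pointwise analogue of the
maximin volume condition for bandit learnability in \cite{hanneke}.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:lb} turns any
detection procedure into a learner. Section~\ref{sec:proc} does the reverse and
proves \eqref{eq:intro}. Section~\ref{sec:first} characterizes the models in which
the first-order theorem of \cite{vfm} holds. Section~\ref{sec:ex} evaluates the
second-order term in two Gaussian models.

\section{Problem formulation}\label{sec:form}

Let $\bA$ be a measurable space of actions and $\Theta$ a set of parameters, with
$0\notin\Theta$. For $\theta\in\Theta\cup\{0\}$ and $a\in\bA$, let $f_a^\theta$ be
a density on a Euclidean space with respect to a $\sigma$-finite measure
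$\lambda$, with $f_a^\theta(x)$ jointly measurable in $(a,x)$. The observations are
$X_1,X_2,\ldots$, and $\cF_n=\sigma(U_0,X_1,U_1,\ldots,X_n,U_n)$, where each
randomization variable $U_n$ is uniform on $[0,1]$ and independent of the variables
that precede it.

A \emph{control policy} $A$ chooses $A_n\in\bA$ as a measurable function of the
variables that generate $\cF_{n-1}$. Under $\Pro^\theta_\nu$, the conditional
density of $X_n$ given $\cF_{n-1}$ is $f^0_{A_n}$ for $n<\nu$ and $f^\theta_{A_n}$
for $n\ge\nu$. Under $\Pro_\infty$ it is always $f^0_{A_n}$. A \emph{procedure} is
a pair $(A,T)$, where $T\ge1$ is a stopping time. Set
\[
I_a^\theta=D(f_a^\theta\|f_a^0),\qquad I^\theta=\sup_{a\in\bA}I_a^\theta,\qquad
V^\theta=\sup_{a\in\bA}\int f_a^\theta\,\log^2(f_a^\theta/f_a^0)\,d\lambda .
\]

\begin{assumption}\label{ass}
For every $\theta\in\Theta$, $I^\theta>0$ and $V^\theta<\infty$.
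\end{assumption}

This assumption is in force throughout. It implies that
$I^\theta\le\sqrt{V^\theta}$ and that $\Pro_\nu^\theta\ll\Pro_\infty$ on each
$\cF_n$. We call a subset of $\Theta$ \emph{regular} if $V^\theta$ and $1/I^\theta$
are bounded on it.

\smallskip\noindent\textbf{False Alarm Measure.}
For $\gamma=e^b>1$, let $\cC_\gamma$ be the set of procedures with
$\Exp_\infty[T]\ge\gamma$.

\smallskip\noindent\textbf{Delay Measure.}
Lorden's delay \cite{lorden} is
\[
\cJ_\theta(A,T)=\sup_{\nu\ge1}\,\esssup\,
\Exp_\nu^\theta\big[(T-\nu+1)^+\mid\cF_{\nu-1}\big].
\]

\noindent\textbf{Optimization Problem.}
We seek the asymptotics of the minimax second-order term
\[
\cE(b)=\inf_{(A,T)\in\cC_\gamma}\ \sup_{\theta\in\Theta}\
\big\{I^\theta\cJ_\theta(A,T)-b\big\}.
\]

\noindent\textbf{Bandit Problem.}
A \emph{bet} for the action $a$ is a function $g\ge0$ with
$\int gf_a^0\,d\lambda=1$. At step $n$, a \emph{learner} $L$ chooses an action
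$A_n$ and a bet $g_n$ for it, measurably in a uniform random seed and its earlier
observations. It then observes $X_n\sim f^\theta_{A_n}$ and receives the
\emph{gain} $\log g_n(X_n)$. Its one-step regret is
\begin{equation}\label{eq:r}
r_n=I^\theta-\int f^\theta_{A_n}\log g_n\,d\lambda
=(I^\theta-I^\theta_{A_n})+D(f^\theta_{A_n}\,\|\,g_nf^0_{A_n})\ \ge0 .
\end{equation}
For $x>0$ define
\[
R_\theta(L,x)=\Exp\Big[\sum_{n\le x/I^\theta}r_n\Big],\qquad
\cR(x)=\inf_L\,\sup_{\theta\in\Theta}R_\theta(L,x).
\]
Both are nondecreasing in $x$. For any bet $g$ and $X\sim f_a^\theta$, the variable
$\xi=(gf_a^0/f_a^\theta)(X)$ has mean at most one, and $(\log^+\xi)^2\le\xi$.
Since $\log g(X)=\log\xi+\log(f_a^\theta/f_a^0)(X)$,
\begin{equation}\label{eq:plus}
\Exp\big[(\log^+g(X))^2\big]\le2V^\theta+2 .
\end{equation}

\noindent\textbf{Notation.}
A \emph{rate} is a positive nondecreasing function $\omega$ that is regularly
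varying with index $\alpha\in(0,1)$. The main example is $\omega(x)=cx^\alpha$, and
logarithmic factors are allowed. Every rate satisfies $\omega(x)=x^{\alpha+o(1)}$
and Potter's bound \cite[Thm.~1.5.6]{bgt}:
\begin{equation}\label{eq:potter}
\omega(y)\le2\,(y/x)^{\alpha/2}\,\omega(x)\quad\text{for all large }y
\text{ and all }x\ge y .
\end{equation}
We write $b^{o(1)}$ for a quantity that is $O(b^\eta)$ for every $\eta>0$. Such a
quantity is $o(\omega(b))$.

\section{Universal lower bound}\label{sec:lb}

Every procedure contains a learner whose regret is essentially at most the
second-order term of the delay.

\begin{theorem}\label{th:lb}
For every $(A,T)\in\cC_\gamma$ there is a learner $L$ such that, for all
$\theta\in\Theta$ and $s\in(0,b)$, with $\cJ_\theta=\cJ_\theta(A,T)$,
\[
R_\theta(L,b-s)\le I^\theta\cJ_\theta-b+2\log(1+\cJ_\theta)
+\frac{b^2}{I^\theta}\Big(\frac{4V^\theta}{s^2}+e^{-s/2}\Big).
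\]
\end{theorem}

\begin{proof}
We may assume that $\Gamma=\Exp_\infty[T]$ is finite, since otherwise we can
truncate $T$ at a large constant, which keeps it in $\cC_\gamma$ and does not
increase the delay.

From its seed, the learner draws an index $\nu$, equal to $j$ with probability
$\Pro_\infty(T\ge j)/\Gamma$. It then draws $X_1,\ldots,X_{\nu-1}$ and the whole
sequence $(U_n)$ from $\Pro_\infty(\,\cdot\mid T\ge\nu)$. It follows the policy $A$
from time $\nu$ on, supplying its real observations as $X_\nu,X_{\nu+1},\ldots$.
Let $N=T-\nu+1$, and let $\cH_n$ be generated by the seed and the first $n$ real
observations. Write $\Qro^\theta$ and $\Qro^0$ for the laws when the real
observations have parameter $\theta$ and $0$, and $\Exp^\theta,\Exp^0$ for the
expectations. Then
\begin{equation}\label{eq:N}
\Qro^0(N=n)=\frac1\Gamma\sum_{j\ge1}\Pro_\infty(T=j+n-1)\le\frac1\gamma,\qquad
\Exp^\theta[N]=\frac1\Gamma\sum_{j\ge1}\Exp_j^\theta[(T-j+1)^+]\le\cJ_\theta .
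\end{equation}
Define
\[
p_n=\Exp^0\Big[\frac1{N(N+1)}\,\Big|\,\cH_n\Big]
\]
by integrating out the future observations. Since $N<\infty$ under $\Qro^0$, we
have $p_n>0$ almost surely under $\Qro^0$, hence also under $\Qro^\theta$. As a
function of the $n$th real observation, $g_n=p_n/p_{n-1}$ is a bet, and the learner
uses it. (If $p_{n-1}=0$, take $g_n=1$.) Note that $g_n=1$ for $n>N$.

Fix $\theta$ with $\cJ_\theta<\infty$. The total gain up to step $N$ is
$-\log p_0-\log(N(N+1))$. The seed has the same law under both measures, so
$\Exp^\theta[p_0]\le1/\gamma$ by \eqref{eq:N}. By Jensen's inequality, the expected
total gain is at least $b-2\log(1+\cJ_\theta)$. The sum of the positive parts of
the gains up to $N$ is integrable, by \eqref{eq:plus} and \eqref{eq:N}. We may
therefore replace each gain by its conditional mean $I^\theta-r_n$, and obtain
\[
\Exp^\theta\Big[\sum_{n\le N}r_n\Big]\le I^\theta\cJ_\theta-b+2\log(1+\cJ_\theta).
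\]

Let $k=\lfloor(b-s)/I^\theta\rfloor$. As $r_n=I^\theta$ for $n>N$, the steps with
$N<n\le k$ contribute at most $b\,\Qro^\theta(N\le k)$ to the regret. Let $S_n$ be
the log-likelihood ratio of $\Qro^\theta$ to $\Qro^0$ on $\cH_n$. Under
$\Qro^\theta$ its increments have conditional mean at most $I^\theta$ and
conditional variance at most $V^\theta$. A change of measure, Kolmogorov's
inequality for martingales and \eqref{eq:N} give
\[
\Qro^\theta(N\le k)\le\Qro^\theta\Big(\max_{n\le k}S_n>b-\frac s2\Big)
+e^{b-s/2}\,\Qro^0(N\le k)\le k\Big(\frac{4V^\theta}{s^2}+e^{-s/2}\Big).
\]
Since $k\le b/I^\theta$, the theorem follows.
\end{proof}

Taking $s=b/2$ and using $R_\theta\ge0$, we recover the first-order bound
\begin{equation}\label{eq:first}
\inf_{(A,T)\in\cC_\gamma}I^\theta\cJ_\theta(A,T)\ge b-O(\log b).
\end{equation}

\section{The Audited CuSum Procedure}\label{sec:proc}

Let $(L_x)_{x\ge1}$ be any family of learners, where $L_x$ is intended to make
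$R_\theta(L_x,x)$ small. For large $b$ put
\[
s=\frac b{\log b},\quad \ell=\Big\lceil\frac b{\log^5b}\Big\rceil,\quad
M=\lceil\log^6b\rceil,\quad m=\big\lceil e^{\sqrt{\log b}}\,\big\rceil,\quad
h=\log\log b .
\]
Thus $m=b^{o(1)}$, while $m$ grows faster than every power of $\log b$.

At each time $n$, one copy of one learner is active and supplies the action $A_n$
and a bet $g_n$. A copy sees only its own observations, and if it starts at time
$n$ its seed is $U_{n-1}$. We modify the bets so that the gains are bounded below,
and set $W_0=0$,
\begin{equation}\label{eq:cusum}
Z_n=\log\Big(\frac{b-1}{b}\,g_n(X_n)+\frac1b\Big),\quad
W_n=(W_{n-1}+Z_n)^+,\quad T=\inf\{n:W_n\ge b\}.
\end{equation}
Time is divided into \emph{episodes}. The type of an episode depends on the value
$w$ of the statistic when it begins.

\begin{itemize}
\item \emph{Short episode}, if $w<s$ or $w\ge b-s$. Let
$n=\max\{m,\lfloor\min(w,s)/(2h)\rfloor\}$. A new copy of $L_{hn}$ runs for $n$
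steps. If $n>m$, the episode ends early as soon as $W<hn$.

\item \emph{Long episode}, if $s\le w<b-s$. A new copy of $L_{b-s}$, the
\emph{principal}, is started, and a \emph{floor} $F$ is set to $s/2$. There are at
most $M$ rounds. In round $j$ the principal takes $\ell$ steps and is paused. Then
a new copy of $L_{hm}$, the \emph{audit}, takes $m$ steps, and $F$ is raised by
$\ell Y_j$, where $Y_j$ is the average of the audit's $m$ values of $Z$, clipped to
$[0,h]$. The episode ends as soon as $W<F$ or $W\ge b-s$. This is checked after
every step, following any update of $F$.
\end{itemize}

These rules define the control policy for all times, also after $T$. We call the
result the \emph{Audited CuSum} procedure. Its false alarm bound follows from the
argument of \cite[Lemma~1]{vfm}, which applies to any bets.

\begin{lemma}\label{lem:fa}
The Audited CuSum procedure belongs to $\cC_\gamma$.
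\end{lemma}

\begin{proof}
Let $H_0=0$ and $H_n=(1+H_{n-1})e^{Z_n}$. Then $H_n-n$ is a
$\Pro_\infty$-martingale, and $e^{W_n}\le\max(1,H_n)$ by induction. If
$\Exp_\infty[T]<\infty$, then $H_T\ge\gamma$ almost surely, and Fatou's lemma gives
$\gamma\le\liminf_n\Exp_\infty[H_{T\wedge n}]\le\Exp_\infty[T]$.
\end{proof}

For the delay analysis, fix a rate $\omega$ of index $\alpha$ and a regular set
$\Theta'\subseteq\Theta$ such that
\begin{equation}\label{eq:env}
\sup_{\theta\in\Theta'}R_\theta(L_x,x)\le\omega(x)\quad\text{for all large }x .
\end{equation}
The procedure depends on neither. We work under $\Pro_\nu^\theta$ with
$\theta\in\Theta'$, and abbreviate
\[
I=I^\theta,\qquad R=R_\theta(L_{b-s},b-s),\qquad v=2\log^2b,\qquad
\delta=m^{-(1-\alpha)/4}.
\]
Note that $\delta\log^pb\to0$ for every $p$. All estimates below hold for large
$b$, uniformly in $\theta\in\Theta'$, in $\nu$ and in the past on which we
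condition. In particular, $I\le h$.

From now until Theorem~\ref{th:ub}, gains and regrets refer to the modified bets.
A copy or an episode is \emph{clean} if its first step comes strictly after $\nu$.
Given everything that precedes its seed, a clean copy evolves exactly as in the
bandit problem, and statements about it are conditional on that past. When a run is
cut short, we define its later gains by continuing it with auxiliary observations.

\begin{lemma}\label{lem:run}
For $n\ge\nu$ we have $Z_n\ge-\log b$, $0\le r_n\le I+\log b$ and
$\Exp[Z_n^2\mid\cF_{n-1}]\le v$. Consider a clean copy of $L_x$, $x\ge m$, with gains
$Z_1',Z_2',\ldots$, and let $n\le x/I$. Its expected regret over $n$ steps is at
most $R_\theta(L_x,x)+2n/b$, and
\begin{equation}\label{eq:dev}
\Delta_n:=\max_{j\le n}|Z_1'+\dots+Z_j'-jI|\quad\text{satisfies}\quad
\Exp[\Delta_n]\le\omega(x)+2n/b+2\sqrt{vn}.
\end{equation}
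If $x=hn$ and $m\le n\le b$, then $\Exp[\Delta_n]\le\delta n$. In particular,
$\Exp|Y_j-I|\le\delta$ for a clean audit.
\end{lemma}

\begin{proof}
The modified bet is again a bet, and it is at least $1/b$. The first assertions
thus follow from \eqref{eq:r} and \eqref{eq:plus}. The modification lowers a gain by
at most $2/b$, which gives the regret bound. The sum $Z_1'+\dots+Z_j'-jI$ is a
martingale minus the accumulated regret, so Doob's $L^2$ inequality gives
\eqref{eq:dev}. For $x=hn$ we have $\omega(hn)\le hn^{(1+\alpha)/2}$, and each term
on the right of \eqref{eq:dev} is $o(\delta n)$, uniformly in $n\ge m$. Finally,
clipping to $[0,h]$ does not increase the distance to $I$.
\end{proof}

The next lemma deals with the worst-case history. It says that the time spent in
the episode containing the change is paid for by the statistic at its end.

\begin{lemma}\label{lem:worst}
Let $t\ge\nu$ be the last time of the episode that contains $\nu$. Then
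\[
\Exp\big[I\,(t-\nu+1)-\min(W_t,b)\mid\cF_{\nu-1}\big]\le b^{o(1)} .
\]
\end{lemma}

\begin{proof}
For a short episode with $n=m$, the left side is at most $Im$. For a short episode
with $n>m$ we have $W_{t-1}\ge hn$, so $W_t\ge hn-\log b$. Also
$I(t-\nu+1)\le hn\le b$. Hence the left side is at most $\log b$.

For a long episode, let $F$ be the floor just before step $t$. Then
$F\le W_{t-1}<b$, so $\min(W_t,b)\ge F-\log b$. Let $\mathcal K$ be the set of rounds
that begin at or after $\nu$ and are completed before $t$. Since every $Y_j$ is
nonnegative, whatever the pre-change data,
\[
F\ge\frac s2+\ell\sum_{j\in\mathcal K}Y_j,\qquad
t-\nu+1\le(|\mathcal K|+2)(\ell+m).
\]
Therefore
\[
I(t-\nu+1)-\min(W_t,b)\le\ell\sum_{j\in\mathcal K}|I-Y_j|
+I\big((M+2)m+2\ell\big)+\log b-\frac s2 .
\]
At most $M$ rounds begin at or after $\nu$, and their audits are clean. So the
first term has conditional expectation at most $\ell M\delta=o(s)$. The next two
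terms are $o(s)$ as well, and the expectation of the right side is negative.
\end{proof}

We turn to clean episodes. Call a short episode \emph{good} if it lasts all $n$
steps and raises $W$ by at least $nI/2$. Call a long episode \emph{good} if it ends
with $W\ge b-s$. Any other episode is \emph{bad}.

\begin{lemma}\label{lem:episode}
A clean episode is bad with probability $O(\delta)$. Its expected regret is at most
$\omega(hn)+2$ if it is short, and at most $R+b^{o(1)}$ if it is long.
\end{lemma}

\begin{proof}
Over any time interval, the increase of $W$ is at least the sum of the gains.
A short episode with $\Delta_n\le nI/2$ is therefore good. Indeed, it cannot end
early, because for $n>m$ the statistic stays above $2hn-nI/2\ge hn$. Both claims
about short episodes now follow from Lemma~\ref{lem:run} and Markov's inequality.

Regard a long episode as an initial part of a run of all $M$ rounds. In that run
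$Y_1,\ldots,Y_M$ are i.i.d.\ with values in $[0,h]$, and $|\Exp[Y_1]-I|\le\delta$.
Let
\[
B=\Big\{\max_{j\le M}|Y_1+\dots+Y_j-jI|>\frac s{8\ell}\Big\}.
\]
We have $M\delta\to0$ and $(s/\ell)^2/M\sim\log^2b$. Hoeffding's inequality and a
union bound give
\[
\Pro(B)\le2M\exp\Big(-\frac{2\,(s/9\ell)^2}{Mh^2}\Big)=O(b^{-2}).
\]
When the principal has taken $k$ steps and $j$ rounds are complete,
$0\le k-j\ell\le\ell$. Hence, outside $B$, at all times
\begin{equation}\label{eq:floor}
|F-s/2-kI|\le s/8+\ell I\le s/6 .
\end{equation}
Let $k^*=\lfloor(b-s)/I\rfloor$, which is less than $M\ell$. For $k=k^*$,
\eqref{eq:floor} gives $F>b-s$, so that either $W<F$ or $W\ge b-s$. Thus, outside
$B$, the episode ends no later than the principal's $k^*$th step. As regrets are
nonnegative, the expected regret of the episode is at most
\[
R+\frac{2k^*}b+M\big(\omega(hm)+2\big)+\Pro(B)\,M\ell\,(I+\log b)=R+b^{o(1)} .
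\]

By \eqref{eq:dev}, the principal has $\Delta_{k^*}>s/6$ with probability
$O((\omega(b)+\sqrt{vb})/s)=O(\delta)$. At any time, the gains of the audits sum to
at least $-Mm\log b\ge-s/6$. If $B$ does not occur and $\Delta_{k^*}\le s/6$, then
throughout the episode
\[
W\ge s+kI-s/6-s/6\ge F
\]
by \eqref{eq:floor}. The episode then ends with $W\ge b-s$.
\end{proof}

Let $\cG_t=\sigma(\cF_{t-1},X_t)$ be the past just before the seed $U_t$ is drawn.

\begin{lemma}\label{lem:total}
Let $t\ge\nu$. On the event that an episode ends at $t$ and $T>t$,
\[
\Exp\Big[\sum_{n=t+1}^Tr_n\,\Big|\,\cG_t\Big]\le R+o(\omega(b)).
\]
\end{lemma}

\begin{proof}
Consider the episodes after $t$, up to and including the first one that is bad or
contains $T$. Their starting values $w$ increase and are below $b$, and at most one
of them is long. A good short episode raises $W$ by at least $nI/2$, where $n\ge m$
and $n\ge\min(w,s)/(4h)$. We group the short episodes by starting value.
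\begin{itemize}
\item There are $O(1)$ with $w<m$, and they have $n=m$.
\item For each $j\ge0$ with $2^{-j}s\ge m$, there are $O(h)$ with
$2^{-j-1}s\le w<2^{-j}s$, and they have $hn\le\max(hm,2^{-j}s)$.
\item There are $O(h)$ with $w\ge b-s$, and they have $hn\le s$.
\end{itemize}
These counts hold on every path, and they total $O(h\log b)$. By
Lemma~\ref{lem:episode}, the probability that one of these episodes is bad is at
most some $p=O(\delta h\log b)=o(1)$. By the same lemma and \eqref{eq:potter}, their
expected total regret is at most
\[
R+b^{o(1)}+O(h)\sum_{j:\,2^{-j}s\ge m}\omega(2^{-j}s)
\le R+b^{o(1)}+O\Big(\frac{h\,\omega(b)}{\log^{\alpha/2}b}\Big)=R+o(\omega(b)).
\]
If a bad episode ends before $T$, the same bounds apply again from its end. Summing
the geometric series bounds the total by $(R+o(\omega(b)))/(1-p)$, and
$R\le\omega(b)$.
\end{proof}

\begin{theorem}\label{th:ub}
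Let $\omega$ be a rate and $\Theta'$ a regular set satisfying \eqref{eq:env}. Then
the Audited CuSum procedure $(A,T)$ satisfies, uniformly in $\theta\in\Theta'$,
\[
I^\theta\cJ_\theta(A,T)\le b+R_\theta(L_{b-s},b-s)+o(\omega(b)),\qquad s=b/\log b .
\]
\end{theorem}

\begin{proof}
Let $t$ be as in Lemma~\ref{lem:worst}. On $\{T>t\}$, the alarm comes no later than
the first time the gains after $t$ sum to at least $b-W_t$. Conditionally on
$\cG_t$, apply Proposition~\ref{prop:hit} of the Appendix with $y=b-W_t$,
$\sigma=T-t$ and $c=m$. There $\kappa=4v/I=o(m)$, so Lemma~\ref{lem:total} yields
\[
I\,\Exp[(T-t)^+\mid\cG_t]\le b-\min(W_t,b)+R+o(\omega(b)).
\]
This also holds on $\{T\le t\}$, where the left side is zero. Now use
$(T-\nu+1)^+\le(t-\nu+1)+(T-t)^+$, condition on $\cF_{\nu-1}$, and apply
Lemma~\ref{lem:worst}.
\end{proof}

Together, the two theorems give our main result.

\begin{corollary}\label{cor:main}
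Let $\Theta$ be regular and let $\omega$ be a rate. Then $\cE(b)=O(\omega(b))$ if and
only if $\cR(b)=O(\omega(b))$, and in that case
\[
\cE(b)=\cR(b)+o(\omega(b)).
\]
In particular, if $\cR(b)$ is of exact order $\omega(b)$, then $\cE(b)/\cR(b)\to1$.
\end{corollary}

\begin{proof}
Write $s(b)=b/\log b$. If $\cE(b)\le O(\omega(b))$, then procedures within $1$ of
the infimum have $\sup_\theta\cJ_\theta=O(b)$, and Theorem~\ref{th:lb} gives
\begin{equation}\label{eq:c1}
0\le\cR(b-s(b)/3)\le\cE(b)+O(\log^2b).
\end{equation}
If $\cR(b)=O(\omega(b))$, choose each $L_x$ within $1$ of the infimum $\cR(x)$.
Lemma~\ref{lem:fa} and Theorem~\ref{th:ub}, with a multiple of $\omega$, give
\begin{equation}\label{eq:c2}
\cE(b)\le\cR(b-s(b))+o(\omega(b)).
\end{equation}
This proves the equivalence, and also $\cE(b)\le\cR(b)+o(\omega(b))$.

For the reverse inequality let $b'=b+s(b)/2$. For large $b$ we have
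$b'-s(b')/3\ge b$ and $b'-s(b')\le b-s(b)/3$, and $\omega(b')\sim\omega(b)$. Apply
\eqref{eq:c1} at $b'$, then \eqref{eq:c2} at $b'$, then \eqref{eq:c1} at $b$:
\[
\cR(b)\le\cE(b')+o(\omega(b))\le\cR(b-s(b)/3)+o(\omega(b))\le\cE(b)+o(\omega(b)).
\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $\bA$ and $\Theta$ are finite, as in \cite{vfm}. Let $L_x$ try each
action $\lceil\log^2x\rceil$ times with $g=1$ and compute the maximum likelihood
estimate $\hat\theta$. It then uses a best action $a$ for $\hat\theta$ and the bet
$(1-1/x)f_a^{\hat\theta}/f_a^0+1/x$. By the Bhattacharyya bound, $\hat\theta$ has the
same densities as $\theta$ except with probability $O(e^{-c\log^2x})$ for some $c>0$.
So the regret is $O(\log^2x)$, and Theorem~\ref{th:ub} gives
$I^\theta\cJ_\theta\le b+b^{o(1)}$. The delay bound in \cite{vfm} contains a term of
order $\sqrt b$.
\end{remark}

\section{First-order optimality}\label{sec:first}

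We now determine when the first-order theorem of \cite{vfm} extends to infinite
spaces. Here $\Theta$ need not be regular.

\begin{theorem}\label{th:first}
The following are equivalent.
\begin{itemize}
\item[(i)] There are procedures $(A^\gamma,T^\gamma)\in\cC_\gamma$ with
$\cJ_\theta(A^\gamma,T^\gamma)\sim\log\gamma/I^\theta$ for every $\theta\in\Theta$.
\item[(ii)] There is a probability measure $\mu$ on $\bA$ such that
$\mu\{a:I_a^\theta>I^\theta-\eta\}>0$ for all $\theta\in\Theta$ and $\eta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Let $\mu$ be a mixture, with positive weights, of the
$\Pro_\infty$-laws of $A_n^\gamma$ over integers $n\ge1$ and $\gamma\ge2$. Suppose
that $\mu\{a:I_a^\theta>I^\theta-\eta\}=0$. By absolute continuity, these policies
almost surely avoid that set under every $\Pro_\nu^\theta$ too. The learner
constructed in Theorem~\ref{th:lb} then has $r_n\ge\eta$ for all $n$. With $s=b/2$
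we get
$I^\theta\cJ_\theta-b+2\log(1+\cJ_\theta)\ge\eta b/(2I^\theta)-O(1)$ along integer
$\gamma$, contradicting (i).

Assume (ii). The Donsker--Varadhan formula \cite[Lemma~1.4.3]{dupuis} states that
$D(P\|Q)$ is the supremum of $\int\psi\,dP-\log\int e^\psi\,dQ$ over bounded
measurable $\psi$. Fix a countable algebra that generates the Borel sets. Every such
$\psi$ is a limit in $L^1(P+Q)$ of uniformly bounded, rational-valued simple
functions on this algebra, so these functions give the same supremum. List them as
$\psi_1=0,\psi_2,\ldots$, inserting zero functions so that $|\psi_j|\le j$. The bet
$e^{\psi_j}/\int e^{\psi_j}f_a^0\,d\lambda$ has a mean gain $u_j(a)$ under $\theta$,
and $\sup_ju_j(a)=I_a^\theta$.

Let $k=\lceil\log b\rceil$, and divide time into blocks of length $n=k^8+k^{10}$. In
each block, draw $a_1,\ldots,a_k$ independently from $\mu$. Try each of the $k^2$
pairs $(a_i,\psi_j)$, $i,j\le k$, exactly $k^6$ times. Use the pair with the best
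average gain for the remaining $k^{10}$ steps.

Fix $\theta$. Each gain is at most $2k$ in absolute value and has conditional
variance at most $k^2$. The largest error of the $k^2$ averages therefore has mean at
most $(k^2\cdot k^2/k^6)^{1/2}=1/k$. By (ii) and monotone convergence,
$\Exp[\max_{i,j\le k}u_j(a_i)]\to I^\theta$. The trial steps contribute at most
$2k^9=o(n)$ in absolute value. So a post-change block has mean total gain
$(I^\theta-o(1))\,n$.

Use these gains as the $Z_n$ in the recursion and stopping rule of
\eqref{eq:cusum}. The proof of Lemma~\ref{lem:fa} shows that the procedure is in
$\cC_\gamma$. The total gains of the blocks that start after $\nu$ are i.i.d.,
independent of $\cF_{\nu-1}$, and at most $2kn$. Wald's identity gives
\[
\cJ_\theta\le n+\frac{b+2kn}{I^\theta-o(1)}=(1+o(1))\,\frac b{I^\theta},
\]
and \eqref{eq:first} is the matching lower bound.
\end{proof}

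Condition (ii) holds if $\bA$ is countable or if $\Theta$ is countable. It also holds
if $\bA$ is a separable metric space and each map $a\mapsto I_a^\theta$ is lower
semicontinuous, since $\mu$ can then be supported on a countable dense set. It fails
if $\bA=\Theta=[1,2]$ and only the action $a=\theta$ is informative.

\section{Examples}\label{sec:ex}

In both examples $f_a^0$ is standard normal and $f_a^\theta$ is normal with mean
$\theta(a)$ and variance one. For the bet $g(z)=\exp(\xi z-\xi^2/2)$, \eqref{eq:r}
becomes
\[
r=\big(I^\theta-\theta(a)^2/2\big)+\big(\xi-\theta(a)\big)^2/2 .
\]
We call the first term the \emph{sensing regret}. It is a lower bound on $r$ for
every bet. A \emph{running-mean bet} takes $\xi$ to be the average of the earlier
observations at the same action, with $\xi=0$ the first time. Over the first $n$ uses
of an action $a$, the second term then has expected sum at most
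\begin{equation}\label{eq:mean}
\big(\theta(a)^2+1+\log n\big)/2 .
\end{equation}
This holds under adaptive sampling as well: draw the observations for $a$ in advance,
and sum over all $n$ potential uses.

\subsection{A steerable projection}

Let $d\ge2$, let $\bA$ be the unit sphere of $\bR^d$, let $\Theta=\bR^d\setminus\{0\}$,
and let $\theta(a)=\langle a,\theta\rangle$. Then $I^\theta=|\theta|^2/2$, and compact
subsets of $\Theta$ are regular. Regret bounds of order $d\sqrt n$, up to logarithms,
are known for closely related bandit problems \cite{rusmevichientong,lattimorehao},
and the use of a Gaussian prior below follows \cite{rusmevichientong}. Here we need
the constant.

\begin{theorem}\label{th:beam}
There are procedures in $\cC_\gamma$ such that, uniformly on compact subsets of
$\Theta$,
\[
\cJ_\theta\le\frac2{|\theta|^2}\Big(\log\gamma+(d-1+o(1))\sqrt{2\log\gamma}\Big).
\]
The constant cannot be improved on any ball: if $\Theta$ is replaced by a closed ball
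of positive radius that excludes $0$, then $\cE(b)\sim(d-1)\sqrt{2b}$.
\end{theorem}

\begin{proof}
Put $k=d-1$. The learner $L_x$ has three stages and bets $g=1$ in the first two.
\begin{enumerate}
\item It uses each coordinate vector $\lceil x^{2/5}\rceil$ times. Let $\tilde\theta$
be the vector of averages, and let $u_1,\ldots,u_d$ be an orthonormal basis with
$u_1=\tilde\theta/|\tilde\theta|$.
\item It uses each of $u_2,\ldots,u_d$ exactly
$q=\lceil\sqrt{2x}/|\tilde\theta|^2\rceil$ times, obtaining averages $\bar X_i$. Let
$\hat\theta=\tilde\theta+\sum_{i\ge2}\bar X_iu_i$.
\item It uses the action $\hat\theta/|\hat\theta|$ with running-mean bets.
\end{enumerate}
The following estimates are uniform on compact sets. The first stage costs
$O(x^{2/5})$, and the bets of the third cost $O(\log x)$ by \eqref{eq:mean}. The
remaining regret is at most $x$ on every path. We may therefore discard the event
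$|\tilde\theta-\theta|>x^{-1/6}$, whose probability is $o(1/x)$.

Condition on a value of $\tilde\theta$ outside that event. The second stage costs at
most $I^\theta kq=(1+o(1))k\sqrt{2x}/2$. In the third stage, twice the sensing regret
of a step is the squared distance from $\theta$ to the line through $\hat\theta$. This
is at most $|\theta-c\hat\theta|^2$, where
$c=\langle\theta,u_1\rangle/|\tilde\theta|=1+O(x^{-1/6})$. The vector
$\theta-c\hat\theta$ is orthogonal to $u_1$, and
$\sum_{i\ge2}\langle\theta,u_i\rangle^2\le|\tilde\theta-\theta|^2\le x^{-1/3}$. Hence
\[
\Exp\big[|\theta-c\hat\theta|^2\mid\tilde\theta\big]
=(1-c)^2\sum_{i\ge2}\langle\theta,u_i\rangle^2+\frac{c^2k}q=(1+o(1))\,\frac kq .
\]
Over at most $2x/|\theta|^2$ steps this costs at most $(1+o(1))k\sqrt{2x}/2$. Thus
$R_\theta(L_x,x)\le(k+o(1))\sqrt{2x}$, and Theorem~\ref{th:ub} gives the first claim.

For the lower bound, let $\theta^*$ be the center of the ball, let
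$\rho=|\theta^*|$, and let $\eta>0$ be smaller than the radius. Put
$n=\lfloor2x/(\rho+\eta)^2\rfloor$, so that $n\le x/I^\theta$ whenever
$|\theta-\theta^*|\le\eta$. Take any learner and give $\theta$ the normal prior with
mean $\theta^*$ and covariance $n^{-1/4}\,\mathrm{Id}$. Let
$G=\sum_{j\le n}A_jA_j^{\top}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let
$t=\sum_{i\ge2}\lambda_i=n-\lambda_1$, and let $\Pi$ be the projection orthogonal to a
top eigenvector. Twice the sensing regret over $n$ steps is
\[
n|\theta|^2-\theta^{\top}G\theta\ \ge\ t|\theta|^2+(\lambda_1-\lambda_2)|\Pi\theta|^2
\ \ge\ t|\theta|^2+(n-2t)^+|\Pi\theta|^2 .
\]
Whatever the policy, the posterior of $\theta$ is normal with covariance
$(G+n^{1/4}\mathrm{Id})^{-1}$. The posterior mean of $|\Pi\theta|^2$ is thus at least
$\sum_{i\ge2}(\lambda_i+n^{1/4})^{-1}\ge k^2/t'$, where $t'=t+kn^{1/4}$. Since $t\le n$,
the Gaussian tail of the prior gives
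$\Exp[t|\theta|^2]\ge(\rho-\eta)^2\Exp[t]-o(1)$. Moreover,
\[
(\rho-\eta)^2t+\frac{(n-2t)^+k^2}{t'}\ge(\rho-\eta)^2t'+\frac{nk^2}{t'}-O(n^{1/4})
\ge2(\rho-\eta)k\sqrt n-O(n^{1/4}).
\]
The sensing regret is at most $n|\theta|^2/2$, so the parameters with
$|\theta-\theta^*|>\eta$ contribute $o(1)$ to its prior average. It follows that
\[
\cR(x)\ge(1-o(1))\,\frac{\rho-\eta}{\rho+\eta}\,k\sqrt{2x}.
\]
As $\eta$ is arbitrary, $\cR(x)\sim k\sqrt{2x}$ on the ball, and
Corollary~\ref{cor:main} applies.
\end{proof}

\subsection{A H\"older field}

Let $\bA=[0,1]^d$ with $d\ge1$, and let $0<\beta\le1$. Let $\Theta$ consist of all
functions with $|\theta(a)-\theta(a')|\le\|a-a'\|_\infty^\beta$ and
$1\le\|\theta\|_\infty\le2$. This set is regular, with $1/2\le I^\theta\le2$. The
regret calculation uses the standard discretization and bump arguments for
continuum-armed bandits \cite{kleinberg}.

\begin{theorem}\label{th:holder}
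In this model $\cE(b)\sim\cR(b)$, and both are of exact order
$b^{(d+\beta)/(d+2\beta)}$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:main}, it suffices to find the order of $\cR(x)$. Given $n$, let
$k=\lceil n^{1/(d+2\beta)}\rceil$ and cut $\bA$ into $K=k^d$ equal cubes.

For the upper bound take $n=\lceil2x\rceil\ge x/I^\theta$. The MOSS algorithm for $K'$
arms with $1$-sub-Gaussian rewards has expected regret over $n$ steps at most
$39\sqrt{K'n}$ plus the sum of the gaps \cite[Thm.~9.1]{ls}. Run it on the $2K$ arms
$(a,\epsilon)$, where $a$ is the center of a cube, $\epsilon=\pm1$, and the reward is
$\epsilon X$. Use running-mean bets. The sensing regret of a step is at most
$2(\|\theta\|_\infty-\epsilon\theta(a))$, and the best arm has mean at least
$\|\theta\|_\infty-k^{-\beta}$. With \eqref{eq:mean},
\[
\cR(x)=O\big(nk^{-\beta}+\sqrt{Kn}+K\log n\big)=O\big(x^{(d+\beta)/(d+2\beta)}\big).
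\]

For the lower bound take $n=\lfloor x/2\rfloor\le x/I^\theta$ and any learner. Under
the constant function $1$, some open cube receives at most $n/K$ of the first $n$
actions in expectation. Let $c$ be its center, let $\eta=(2k)^{-\beta}$, and let
$\theta(a)=1+(\eta-\|a-c\|_\infty^\beta)^+$, which belongs to $\Theta$. The KL divergence
of the law of the first $n$ steps under $1$ from that under $\theta$ is at most
$n\eta^2/(2K)\le1/2$. By Pinsker's inequality, their total variation distance is at
most $1/2$. So under $\theta$ the cube receives at most $n/K+n/2\le3n/4$ actions in
expectation, for large $x$. Every action outside it has regret at least $\eta$. Hence
$\cR(x)\ge n\eta/4$, which has the claimed order.
\end{proof}

\section{Conclusions}\label{sec:concl}

We characterized the controlled sensing models, with arbitrary action and parameter
spaces, that admit a first-order optimal procedure. When the associated bandit regret
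grows like a fractional power, we showed that it equals the minimax second-order term
of Lorden's delay to leading order. In that regime, the unknown change-point and the
worst-case pre-change data cost nothing at second order.

Our error terms do not resolve logarithmic regret, and we make no claim about the
second-order constant in that case. The tuning parameters were chosen to simplify the
proofs, and we have not studied performance at moderate $\gamma$. The argument also
uses conditional independence, which allows the principal to be paused without
effect. It remains open whether the equivalence holds when actions change the state of
the observed system.

\appendix[An auxiliary proposition]

The following hitting time bound plays the role of \cite[Proposition~1]{vfm}. It
avoids an overshoot term of order $\sqrt y$, which would be too large for our purpose.

\begin{prop}\label{prop:hit}
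Let $(Z_n)$ be adapted to a filtration $(\cH_n)$, with
$\Exp[Z_n\mid\cH_{n-1}]=I-r_n$ and $\Exp[Z_n^2\mid\cH_{n-1}]\le v$, where $I,v>0$ are
constants and $r_n\ge0$. Let $S_n=Z_1+\dots+Z_n$, let $y>0$, and let $\sigma$ be a
stopping time with $\sigma\le\inf\{n:S_n\ge y\}$. Put $\kappa=4v/I$. For every
$c\ge\max(1,\kappa)$,
\[
I\,\Exp[\sigma]\le y+2c+\kappa\log(y+2c)
+\Big(1+\frac\kappa c\Big)\Exp\Big[\sum_{n\le\sigma}r_n\Big].
\]
\end{prop}

\begin{proof}
Let $z_n=2c+\max(y-S_n,-c)\ge c$, and let $\phi(z)=z+\kappa\log z$, which is concave
and positive on $[c,\infty)$. On $\{\sigma\ge n\}$ we have $z:=z_{n-1}>2c$ and
$z_n=z-\min(Z_n,z-c)$. Since $(Z_n-u)^+\le Z_n^2/u$ for $u>0$, and $z-c\ge z/2$,
\[
\Exp[\min(Z_n,z-c)\mid\cH_{n-1}]\ge I-r_n-2v/z .
\]
By concavity,
\[
\Exp[\phi(z_n)\mid\cH_{n-1}]\le\phi(z)-\Big(1+\frac\kappa z\Big)
\Big(I-r_n-\frac{2v}z\Big)\le\phi(z)-I+\Big(1+\frac\kappa c\Big)r_n ,
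\]
where we used $(1+\kappa/z)\,2v/z\le4v/z=\kappa I/z$. Sum over
$n\le\min(\sigma,j)$, take expectations, and let $j\to\infty$.
\end{proof}

\end{document}
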